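# Approximating the Minimax Relative Entropy Risk in poly(log log N) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A statistician chooses a probability measure $Q$ and loses $D(P_\theta\|Q)$, where $P_\theta$ is one of $N$ known measures. The value $V$ of this game is the minimax redundancy of the family, and also the capacity of the corresponding channel. We give a randomized algorithm that finds $V$, and strategies for both players, to within $\epsilon(V+1)$ in $O((\log\log N)^4+(\log\log N)^3/\epsilon^2)$ parallel rounds. The rounds use real arithmetic, sums and maxima of any length, sampling and density evaluation, and the total work is polynomial in $N$ and $1/\epsilon$. No product structure or regularity is assumed. By contrast, symmetric single-letter iterations such as the Arimoto–Blahut algorithm need $\Omega(\log N/\log\log N)$ rounds in the worst case to find a strategy within a constant factor of minimax. For a family sampled by a Boolean circuit of size $n$, we approximate $V$ to the same accuracy in polynomial time with $O(\log^4n+\epsilon^{-2}\log^3 n)$ alternations.

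**Index terms:** minimax redundancy, relative entropy, channel capacity, least favorable prior, Arimoto–Blahut algorithm, chaining, parallel algorithms

## 1 Introduction

Consider the following game. Nature selects one of the measures $P_1,\dots,P_N$ on a space $X$, a statistician selects a measure $Q$, and the statistician pays $D(P_\theta\|Q)$. The minimax and maximin values agree, by results of Gallager [7] and Davisson and Leon-Garcia [6] for finite alphabets, and of Haussler [8] in general. Haussler's proof also shows that the value for an infinite family is the supremum of the values for its finite subfamilies.

These theorems describe the value $V$ as the solution of an optimization problem. For product distributions there are explicit bounds in terms of metric entropy [9, 19], and Haussler points out the lack of general bounds outside that case. We ask how elaborate such bounds have to be. How many times must one sum, maximize and renormalize in order to determine $V$ for an arbitrary family?

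The classical answer is about $\log N$ times. After $t$ iterations, the algorithm of Arimoto [1] and Blahut [3] has error at most $(\log N)/t$. It was applied to minimax codes in [6], and there are accelerated variants [15]. The iteration bound for the dual smoothing method of Sutter et al. [18] has a factor $\sqrt{\log N}$, together with factors that depend on the alphabet and the smallest probability. Parallel methods for the related positive linear programs take polylogarithmically many rounds [14]. All the worst-case bounds known to us, for algorithms with polynomial work, are at least a fixed power of $\log N$.

We show that exponentially fewer rounds suffice. Theorem 1 gives a randomized algorithm with polynomial work that uses

$$O\big((\log\log N)^4+(\log\log N)^3/\epsilon^2\big)$$

rounds of real operations to find a Bayes strategy $Q$ and a prior $\mu$ with

$$\max_\theta D(P_\theta\|Q)\le(1+\epsilon)I(\mu)+\epsilon .$$

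Here $I(\mu)$ is the Bayes risk. Since $V$ lies between $I(\mu)$ and the left side, both strategies are nearly optimal. The improvement is in parallel depth, not in total running time. It concerns families with $V$ much smaller than $\log N$, that is, those for which a universal code does much better than naming the source.

The game involves a single observation, but the algorithm also looks at $2,4,8,\dots$ independent observations from the same $P_\theta$. It arranges the family in a tree with about $\log_2\log N$ levels, and at level $\ell$ it uses $2^\ell$ observations to justify a step about $2^\ell$ times the usual size. When this step is too large for a cell, the same observations show how to split the cell. Theorem 3 shows that symmetric iterations that look only at single letters need $\Omega(\log N/\log\log N)$ rounds, even for a constant factor.

The method also applies to exponentially large families given by a sampling circuit. Liu [13] recently proved that it is PSPACE-hard to decide whether such a family has a mixture close to the uniform distribution. When the members have equal entropies, this is a question about $V$ at high precision. Theorem 2 shows that approximating $V+1$ within any fixed factor greater than one is not PSPACE-hard, unless polylogarithmically many alternations suffice for all of PSPACE.

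Several ingredients are borrowed. The variational bound on mutual information is the one behind [1, 3]. Entropic updates with a different scale at each level of a tree appear in [10, 5], and mutual information is chained over partitions, for another purpose, in [2]. Conditioning on a random number of observations is familiar from density estimation [19] and correlation rounding [16]. Lemma 3 is a variant of the shared sampling schemes of [4, 12], and the example in Theorem 3 uses the degree-hiding idea of [11]. The new step is to change the tree and its weights together, under one potential that controls both changes for every $\theta$.

## 2 Preliminary Definitions

Let $\Theta=\{1,\dots,N\}$ with $N\ge16$, and let the $P_\theta$ be probability measures on a measurable space $X$. Logarithms are natural unless a base is shown. We use the same letter for a measure and its density, and write $P^j$ for the $j$-fold product. For a prior $\mu$, let

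$$P_\mu=\sum_\theta\mu(\theta)P_\theta,\qquad I(\mu)=\sum_\theta\mu(\theta)D(P_\theta\|P_\mu).$$

The measures $P_\mu$ are called *mixtures*, or Bayes strategies, and $\bar P$ is the uniform mixture. The value of the game is

$$V=\inf_Q\max_\theta D(P_\theta\|Q)=\sup_\mu I(\mu).$$

The function $I$ is concave, $D(P\|Q)$ is convex in $Q$, and $D(P_\theta\|\bar P)\le\log N$.

A *parallel algorithm* is a circuit over the reals. A gate may perform an arithmetic operation, $\exp$, $\log$ or a comparison, take the sum or maximum of any number of inputs, or draw a uniform number from $[0,1]$. It may also draw a point from some $P_\theta$ and return the $N$ densities at that point. The number of *rounds* is the depth of the circuit, and the *work* is its size. If $X$ is finite and the family is given as a matrix, the last kind of gate can be simulated in $O(1)$ rounds with work polynomial in $N$ and $|X|$. One Arimoto–Blahut iteration then takes $O(1)$ rounds.

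It is convenient to smooth the family. For $0<\delta<1$, let $P'_\theta=(1-\delta)P_\theta+\delta\bar P$, and let $I'$ be the Bayes risk for this family. For all $\mu$ and $Q$,

$$I'(\mu)\le I(\mu),\qquad (1-\delta)D(P_\theta\|Q)\le D(P'_\theta\|Q)+2\sqrt\delta. \tag{1}$$

The first inequality is data processing. The second holds because $(1-\delta)D(P_\theta\|Q)+\delta D(\bar P\|Q)$ exceeds $D(P'_\theta\|Q)$ by at most the binary entropy of $\delta$, which is at most $2\sqrt\delta$.

Every mixture of the $P'_\theta$ has density between $\delta$ and $N$ with respect to $\bar P$. Until Theorem 1 we work with the smoothed family and drop the primes. Thus the densities of any two mixtures have ratio at most $e^B$, where $B=\log(N/\delta)$.

Put $L=1+\lceil\log_2\log N\rceil$, so that $L\ge3$ and $2^{L-1}\ge\log N$. A *tree* consists of the following.

* Nested partitions of $\Theta$ into cells at levels $0,\dots,L$. Level $0$ has one cell, the root, and the cells at level $L$ are the singletons. A cell may have just one child.
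* A *weight* $w(a)>0$ for each cell $a$ other than the root. The weights of the children of any cell sum to one.
* A *center* $q_a$ for each cell other than the root. Each center is a mixture, and the center of the singleton $\{\theta\}$ at level $L$ is $P_\theta$.

For a cell $a$ at level $\ell<L$, define a measure on $X^{2^\ell}$ by

$$M_a=\sum_{b\text{ child of }a}w(b)\,q_b^{\,2^\ell}.$$

For $z\in X^t$ with $t<2^\ell$, we write $M_a(z)$ for the density of the first $t$ coordinates, and $M_a(\cdot|z)$ for the conditional law of the next one. This conditional law is again a mixture, and so is $M_{\rm root}$.

Given $\theta$, let $a_0,\dots,a_L$ be the cells that contain it. We associate three sequences of nonnegative numbers with $\theta$:

$$d_\ell=D(P_\theta\|q_{a_\ell}),\qquad m_\ell=2^{-\ell}D(P_\theta^{2^\ell}\|M_{a_\ell}),\qquad c_\ell=2^{-\ell}\log\frac1{w(a_{\ell+1})}.$$

The first is defined for $1\le\ell\le L$, and the others for $0\le\ell<L$. Note that $d_L=0$, and that $m_0$ is the loss of the strategy $M_{\rm root}$ in the original game.

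Finally, for an accuracy parameter $0<\gamma\le1$, let

$$p=\frac{\gamma}{8L},\qquad \alpha_\ell=(1+4p)^\ell,\qquad \alpha=\alpha_{L-1}\le e^{\gamma/2}\le1+\gamma .$$

The *gain* of $\theta$ is

$$G(\theta)=\sum_{\ell=0}^{L-1}\alpha_\ell(m_\ell-d_{\ell+1})=m_0+\sum_{\ell=1}^{L-1}(\alpha_\ell m_\ell-\alpha_{\ell-1}d_\ell). \tag{2}$$

## 3 Results

We begin with a lower bound on the Bayes risk that holds for every tree. Let $w'$ be a second system of weights on the same cells, and define

$$\mu(\theta)=\prod_{\ell=1}^Lw'(a_\ell),\qquad \Delta(\theta)=\sum_{\ell=0}^{L-1}\alpha_\ell2^{-\ell}\log\frac{w'(a_{\ell+1})}{w(a_{\ell+1})}.$$

Then $\mu$ is a prior, and $\Delta(\theta)$ is the decrease in $\sum_\ell\alpha_\ell c_\ell$ when $w$ is replaced by $w'$. The gain is always computed from the old weights $w$.

**Lemma 1** $\ \sum_\theta\mu(\theta)\big(G(\theta)-\Delta(\theta)\big)\le\alpha I(\mu)$.

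*Proof:* Draw $\theta$ from $\mu$, and let $Z_\ell$ consist of $2^\ell$ independent observations from $P_\theta$. The cells $a_\ell$ are now random. Define the normalized conditional mutual informations

$$J_\ell=2^{-\ell}I(a_{\ell+1};Z_\ell\,|\,a_\ell),\qquad K_\ell=2^{-\ell}I(\theta;Z_\ell\,|\,a_\ell).$$

Given $\theta$, the sample $Z_{\ell+1}$ consists of two independent copies of $Z_\ell$, so it carries at most twice as much information. Together with the chain rule, this gives

$$K_\ell=J_\ell+2^{-\ell}I(\theta;Z_\ell\,|\,a_{\ell+1})\ge J_\ell+K_{\ell+1}.$$

Since $K_0=I(\mu)$, $K_L=0$ and $J_\ell\ge0$, we obtain $\sum_\ell\alpha_\ell J_\ell\le\alpha I(\mu)$.

For each $a$ and $z$, the numbers $w(b)q_b^{2^\ell}(z)/M_a(z)$ form a distribution on the children $b$ of $a$. Substituting it for the true posterior of $a_{\ell+1}$ can only decrease the expected logarithm. Hence

$$J_\ell\ge2^{-\ell}E\log\frac{w(a_{\ell+1})\,q_{a_{\ell+1}}^{2^\ell}(Z_\ell)}{w'(a_{\ell+1})\,M_{a_\ell}(Z_\ell)}=E\Big[m_\ell-d_{\ell+1}-2^{-\ell}\log\frac{w'(a_{\ell+1})}{w(a_{\ell+1})}\Big].$$

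Multiply by $\alpha_\ell$ and sum. $\Box$

Our first operation is *reweighting*. Let $\hat G$ be an estimate of $G$, and let $\beta_\ell=2^\ell/\alpha_\ell$. Set $U(\{\theta\})=\hat G(\theta)$ at level $L$. Working toward the root, for a cell $a$ at level $\ell$ with children $b$, set

$$U(a)=\frac1{\beta_\ell}\log\sum_bw(b)e^{\beta_\ell U(b)},\qquad w'(b)=w(b)e^{\beta_\ell(U(b)-U(a))}. \tag{3}$$

For a tree with one level this would be the Arimoto–Blahut update.

**Lemma 2** *Suppose that $|\Delta(\theta)-G(\theta)+u|\le\eta$ for some number $u$ and all $\theta$. Then $u\le\alpha I(\mu)+\eta$, and for all $\theta$,*

$$\Delta(\theta)\ge G(\theta)-\alpha I(\mu)-2\eta.$$

*The weights in (3) satisfy the hypothesis with $u=U({\rm root})$ and $\eta=\max_\theta|\hat G(\theta)-G(\theta)|$.*

*Proof:* We have $G-\Delta\ge u-\eta$ everywhere, so Lemma 1 gives the bound on $u$. Substitute it in $\Delta\ge G-u-\eta$. For the weights in (3), the sum defining $\Delta(\theta)$ telescopes to $\hat G(\theta)-U({\rm root})$. $\Box$

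In particular, with $\hat G=G$, every tree gives the explicit bounds

$$U({\rm root})/\alpha\le V\le\max_\theta D(P_\theta\|M_{\rm root}).$$

By (2), the gain can fall below the loss $m_0$ only if $m_\ell<d_\ell$ at some level. In that case observations help to predict $P_\theta$ within its cell, and we will split the cell accordingly. The next lemma controls the weight lost in doing so.

**Lemma 3** *Let $F_1,\dots,F_N$ be probability measures, with densities taken with respect to their average $\bar F$. Let $M$ be a probability measure with a positive density. Draw $z_1,z_2,\dots$ from $\bar F$ and $y_1,y_2,\dots$ uniformly from $[0,N]$, all independently. Put*

$$i(\theta)=\min\{i:y_i\le F_\theta(z_i)\},\qquad \omega(i)=\Big(1-\frac1N\Big)^{i-1}\Big(1+\frac{y_i}{M(z_i)}\Big)^{-2}.$$

*Then $z_{i(\theta)}$ has law $F_\theta$, and*

$$E\log\frac{\sum_i\omega(i)}{\omega(i(\theta))}\le2D(F_\theta\|M)+3.$$

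*Proof:* Since $F_\theta(z)\le N$, this is rejection sampling with acceptance probability $1/N$, which gives the first claim. Integrating over $y_i$ and then over $z_i$ shows that $E(1+y_i/M(z_i))^{-2}\le1/N$. Thus $E\sum_i\omega(i)\le1$, and $E\log\sum_i\omega(i)\le0$ by Jensen's inequality. Since $i(\theta)$ has mean $N$,

$$E\log\frac1{\omega(i(\theta))}\le(N-1)\log\frac N{N-1}+2E_{F_\theta}\log\Big(1+\frac{F_\theta}{M}\Big).$$

The first term is at most $1$. The last expectation equals $D(F_\theta\|M)+E_{F_\theta}\log(1+M/F_\theta)$, which is at most $D(F_\theta\|M)+\log2$. $\Box$

Our second operation is a *split* at a level $\ell\in\{1,\dots,L-1\}$. It is applied after reweighting, but uses the measures $M_a$ formed with the old weights.

1. Draw $t$ uniformly from $\{0,\dots,2^\ell-1\}$. Generate the indices $i(\theta)$ of Lemma 3 with $F_\theta=P_\theta^t$. For each cell $a$ at level $\ell$, let $\omega_a$ be the function $\omega$ of that lemma, with $M$ the law of the first $t$ coordinates under $M_a$.
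2. Divide every cell at level $\ell$ or deeper into nonempty pieces according to the value of $i(\theta)$.
3. Give piece $i$ of a cell $a$ at level $\ell$ the center $M_a(\cdot|z_i)$. Share the weight $w'(a)$ among the pieces in proportion to $\omega_a(i)$.
4. Give each piece of a deeper cell the center and weight of that cell. Then renormalize the weights among siblings, which can only increase them.

A *pass* estimates $G$, reweights, and then performs at most one split, choosing each of the levels $1,\dots,L-1$ with probability $p$. It reports the old $M_{\rm root}$ and the prior $\mu$ given by $w'$. Define the potential

$$\Phi(\theta)=\sum_{\ell=0}^{L-1}\alpha_\ell c_\ell+\frac1p\sum_{\ell=1}^{L-1}\alpha_{\ell-1}d_\ell\ \ge0.$$

**Lemma 4** *Suppose that $E\max_\theta|\hat G(\theta)-G(\theta)|\le\gamma/4$. Then for every tree and every $\theta$, one pass satisfies*

$$E\,\Phi_{\rm new}(\theta)-\Phi(\theta)\le-D(P_\theta\|M_{\rm root})+(1+\gamma)E\,I(\mu)+\gamma .$$

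*Proof:* Reweighting leaves the $d_\ell$ unchanged. By Lemma 2, it changes $\Phi(\theta)$ in expectation by at most $-G(\theta)+\alpha EI(\mu)+\gamma/2$.

Now consider a split at level $\ell$. By Lemma 3 and the chain rule for relative entropy, the expected new value of $d_\ell$ is

$$2^{-\ell}\sum_{t=0}^{2^\ell-1}E_{z\sim P_\theta^t}\,D\big(P_\theta\|M_{a_\ell}(\cdot|z)\big)=m_\ell .$$

The relative entropy between $P_\theta^t$ and the corresponding marginal of $M_{a_\ell}$ is at most $2^\ell m_\ell$. So by Lemma 3, the expected increase in $c_{\ell-1}$ is at most

$$2^{1-\ell}(2\cdot2^\ell m_\ell+3)=4m_\ell+3\cdot2^{1-\ell}.$$

No other term of the potential increases. Each level is split with probability $p$, and $\alpha_{\ell-1}(1+4p)=\alpha_\ell$. Hence the expected change due to splitting is at most

$$\sum_{\ell=1}^{L-1}\alpha_{\ell-1}\big(m_\ell-d_\ell+4pm_\ell+3p\,2^{1-\ell}\big)\le\sum_{\ell=1}^{L-1}(\alpha_\ell m_\ell-\alpha_{\ell-1}d_\ell)+6p\alpha .$$

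By (2), the last sum is exactly $G(\theta)-m_0$. The gain therefore cancels when we add the two changes. It remains to note that $6p\alpha\le\gamma/2$. $\Box$

**Lemma 5** *Let $Q_0$ be a mixture, and let $R=\max_\theta D(P_\theta\|Q_0)$. In $O(L^3/\gamma^2)$ rounds, with work polynomial in $N$, $B$ and $1/\gamma$, one can compute a mixture $Q$ and a prior $\mu$ such that, with probability at least $1-2N^{-3}$,*

$$\max_\theta D(P_\theta\|Q)\le(1+\gamma)I(\mu)+\gamma R+3\gamma. \tag{4}$$

*Proof:* Start from the tree that has a single cell, with center $Q_0$, at each of the levels $1,\dots,L-1$, and weights $1/N$ at level $L$. Initially,

$$\Phi(\theta)\le\alpha\big(2^{1-L}\log N+LR/p\big)\le2+16L^2R/\gamma.$$

Make $T=\lceil16L^2/\gamma^2\rceil$ passes, and let $\tilde Q$ and $\tilde\mu$ be the averages of the reported strategies and priors. Sum Lemma 4 over the passes. Since the final potential is nonnegative, convexity of $D$ and concavity of $I$ give, for every $\theta$,

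$$E\big[D(P_\theta\|\tilde Q)-(1+\gamma)I(\tilde\mu)\big]\le\gamma R+2\gamma .$$

The variable in brackets lies in $[-2B,B]$. Make $H=O(B^2\gamma^{-2}\log N)$ independent runs in parallel, and let $Q$ and $\mu$ be the averages of their outputs. Hoeffding's inequality, a union bound over $\theta$, and another use of convexity and concavity give (4) with probability at least $1-N^{-3}$.

We now implement a pass. Store partitions as $N\times N$ incidence matrices, and centers by their $N$ mixing coefficients. The gain $G(\theta)$ is the expectation, over samples $Z_\ell$ from $P_\theta^{2^\ell}$, of

$$\sum_{\ell=0}^{L-1}\alpha_\ell2^{-\ell}\log\frac{q_{a_{\ell+1}}^{2^\ell}(Z_\ell)}{M_{a_\ell}(Z_\ell)}.$$

This variable is at most $2LB$ in absolute value. By the maximal form of Hoeffding's inequality, an average of $O(L^2B^2\gamma^{-2}\log N)$ independent copies for each $\theta$ meets the hypothesis of Lemma 4. Products are computed as sums of logarithms, and $2^L=O(\log N)$, so the estimate takes $O(1)$ rounds and polynomial work. The recursion (3) takes $O(L)$ rounds.

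In a split, generate only the first $\lceil N\log(N^4HT)\rceil$ pairs $(z_i,y_i)$. The probability that some $i(\theta)$ exceeds this number, in any split of any run, is at most $N^{-3}$. With these pairs in hand, the four steps take $O(1)$ rounds and polynomial work. $\Box$

We now return to the original, unsmoothed family and combine the lemmas.

**Theorem 1** *For $N\ge16$ and $0<\epsilon\le1$ there is a randomized parallel algorithm with*

$$O\big((\log\log N)^4+(\log\log N)^3/\epsilon^2\big)$$

*rounds, and work polynomial in $N$ and $1/\epsilon$, that has the following property. For any $N$ probability measures, it outputs priors $\mu,\nu$ and a number $\hat V$ such that, with probability at least $1-1/N$,*

$$I(\mu)\le V\le\max_\theta D(P_\theta\|P_\nu)\le(1+\epsilon)I(\mu)+\epsilon,\qquad|\hat V-V|\le\epsilon(V+1).$$

*Proof:* Smooth the family with $\delta=(\epsilon/16)^2$, and let $V'$ be its new value. Start from $\bar P$, whose maximum loss is at most $\log N$. Apply Lemma 5 with $\gamma=1/2$ a total of $L$ times, using each output as the next $Q_0$. Each application replaces $R$ by at most $(3V'+R+3)/2$. So after $O(L^4)$ rounds we have $R\le3V'+4$.

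Apply the lemma once more, with $\gamma=\epsilon/40$. Call the outputs $Q$ and $\mu$, and put $\rho=\max_\theta D(P'_\theta\|Q)$. Since $V'\le\rho$, inequality (4) gives

$$(1-3\gamma)\rho\le(1+\gamma)I'(\mu)+7\gamma .$$

Therefore $\rho\le(1+\epsilon/8)I(\mu)+\epsilon/5$. By (1),

$$V\le\max_\theta D(P_\theta\|Q)\le\frac{\rho+\epsilon/8}{1-\delta}\le(1+\epsilon)I(\mu)+\epsilon .$$

A mixture of the smoothed family is also a mixture of the original one, so $Q=P_\nu$ for an explicit $\nu$. The same inequalities give $|\rho-V|\le\epsilon(V+1)/2$. Let $\hat V$ be an estimate of $\rho$ to within $\epsilon/2$, obtained by sampling with failure probability $N^{-3}$. The total failure probability is at most $(2L+3)N^{-3}\le1/N$. $\Box$

Next we consider families that are too large to list. A Boolean circuit $\Gamma(\theta,\xi)$ defines a family in which $P_\theta$ is the law of the output when the bits $\xi$ are uniform. Its size $n$ counts its inputs, outputs and gates. We use Stockmeyer's theorem [17] in its relativized form: for any oracle $A$, the number of accepting paths of a polynomial-time machine with oracle $A$ can be approximated within a factor $e^{\pm\zeta}$ deterministically, in time polynomial in the input length and $1/\zeta$, with an oracle for $\Sigma_2^{p,A}$.

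**Theorem 2** *There is an alternating Turing machine that, given a circuit $\Gamma$ of size $n$ and rationals $v\ge0$ and $0<\epsilon\le1$, accepts if $V\le v$ and rejects if $V\ge(1+\epsilon)v+\epsilon$. It runs in time polynomial in the input length and $1/\epsilon$, and makes $O(\log^4n+\epsilon^{-2}\log^3n)$ alternations.*

*Proof:* Pad $\theta$ with unused bits so that $N\ge16$, let $X$ be the set of possible outputs, and smooth the family as before. We have $L=O(\log n)$. We first remove the sampling from Lemma 5, and then allow approximate arithmetic.

*Removing the sampling.* We let the tree have many leaves for each $\theta$. A node at level $\ell<L$ is a tuple $(\sigma_1,\dots,\sigma_\ell)$ with $\sigma_k\in X^{t_k}$. A leaf is a tuple $(\sigma_1,\dots,\sigma_{L-1},\theta)$ and has center $P_\theta$. Initially every $t_k$ is zero. A split at level $\ell$ draws $t$ as before, and replaces each node $a$ at that level, together with its subtree, by one copy for every $z\in X^t$. The copy has $z$ appended to $\sigma_\ell$, weight $w'(a)M_a(z)$, and center $M_a(\cdot|z)$. Lemmas 1 and 2 apply to the family indexed by the leaves, whose value is still $V'$.

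For the analysis, fix $\theta$ and follow a random leaf labeled $\theta$. At each split it moves to the copy indexed by an independent $z\sim P_\theta^t$. For $1\le\ell<L$, redefine

$$c_{\ell-1}=2^{1-\ell}\log\frac{P_\theta^{t_\ell}(\sigma_\ell)}{w(a_\ell)}.$$

A split at level $\ell$ now raises $c_{\ell-1}$ by at most $2m_\ell$ in expectation, and the expected new value of $d_\ell$ is again $m_\ell$. So the proof of Lemma 4 goes through.

Call the sequence of choices of $\ell$ and $t$ the schedule. Given the schedule, the tree is deterministic, and the strings $\sigma_\ell$ are independent with laws $P_\theta^{t_\ell}$. Thus $Ec_{\ell-1}$ is a positive multiple of an average of relative entropies, and the final expected potential is nonnegative. Let $Q$ be the average of $M_{\rm root}$ over the passes and the random schedule. The calculation in Lemma 5 gives

$$\max_\theta D(P'_\theta\|Q)\le(1+\gamma)V'+\gamma R+2\gamma. \tag{5}$$

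*Approximate arithmetic.* In what follows, "polynomial" means polynomial in $n$ and $1/\epsilon$. Nodes and schedules are strings of polynomial length, and a pass computes $O(L)$ successive tables indexed by such strings. Each entry is either an elementary function of polynomially many earlier entries, or a sum of exponentially many such terms. The probabilities $P_\theta(x)$ are sums of this kind as well. An expectation of a bounded logarithm becomes a sum of nonnegative terms after a constant is added.

Compute all these sums within a factor $e^{\pm\zeta}$ by Stockmeyer's theorem. Renormalize weights and centers to this accuracy whenever they change. For the analysis, define the tree by normalizing the stored numbers exactly. The proofs of Lemmas 1 and 2 hold for arbitrary positive weights and centers, so we need only bound the error made within one pass.

For a polynomial $\kappa$ that does not depend on $\zeta$, the hypothesis of Lemma 2 holds with $\eta\le\kappa\zeta$. Likewise, the weights and centers made by a split, and the average $Q$, are within $e^{\pm\kappa\zeta}$ of their prescribed values. If $1/\zeta$ is a large enough polynomial, every center stays within a factor $2$ of a mixture throughout the computation. Each pass then changes the logarithm of a weight by a polynomial amount, so polynomially many bits suffice. The errors add $O(\kappa\zeta L/p)$ to the right side of (5), and we make this less than $\gamma$. We obtain (4) with $V'$ in place of $I(\mu)$.

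Now repeat the proof of Theorem 1, with $\epsilon/4$ in place of $\epsilon$. The final maximum over $\theta$ is found by binary search with an NP oracle for the last table. This gives $\hat V$ with $|\hat V-V|\le\epsilon(V+1)/4$, after $O(L^4+L^3/\epsilon^2)$ tables. Accept if and only if $\hat V\le v+\epsilon(v+1)/4$.

Each table is computed in polynomial time with a $\Sigma_2^p$ oracle relative to the earlier tables. To verify a claimed entry, an alternating machine guesses the oracle answers and universally chooses one to check. After $O(1)$ alternations it is left with a single claim about an earlier table. Both the time and the alternations therefore add over the tables. $\Box$

Consequently, for constant or inverse polylogarithmic $\epsilon$, this promise problem is not PSPACE-hard under polynomial-time many-one reductions, unless every language in PSPACE can be decided in polynomial time with polylogarithmically many alternations.

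Our last result concerns iterations that use one letter at a time. In a *symmetric single-letter iteration* on a finite alphabet, every $\theta$ and every $x$ holds a state. At the start all $\theta$ have the same state, and so do all $x$. In one step, the new state of $\theta$ is an arbitrary function of its old state, the multiset of pairs $(P_\theta(x),\text{state of }x)$, and the multiset of all states. The same function is used for every $\theta$. The letters $x$ are updated in the corresponding way, and the output $Q(x)$ is a function of the final state of $x$. This class contains the Arimoto–Blahut algorithm started from the uniform prior, and its variants with other step sizes or with momentum.

**Theorem 3** *For integers $s\ge2$ and $2\le r\le2^s$, there is a family with $N\le2\cdot4^{rs}$ members, repetitions allowed, and with $V\le\log(8r)$, on which every symmetric single-letter iteration of fewer than $r$ steps outputs a strategy $Q$ with $\max_\theta D(P_\theta\|Q)\ge s\log2$.*

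*Proof:* Let $X$ be the disjoint union of sets $C_1,\dots,C_r$ of size $s-1$ and a set $Y$ of size $s2^s$. Then $|X|\le s2^{s+1}\le4^s$. For $i\ge0$, put $Y_i=Y\cup\bigcup_{k>i}C_k$. Define integers by

$$n_r=1,\qquad S_i=n_i+\dots+n_r,\qquad n_{i-1}=n_i|Y_{i+1}|-S_i .$$

By downward induction, $S_i\le2n_i$ and $6n_i\le n_{i-1}\le|X|n_i$. The members of *type* $i$ are $n_i$ copies of the uniform distribution on $C_i\cup\{y\}$, for each $y\in Y_{i+1}$. Thus $N\le|X|S_1\le2|X|^r$.

Consider the strategy that is half uniform on $\bigcup_iC_i$ and half uniform on $X$. Its loss against every member is at most $\log(2r)+s^{-1}\log2^{s+2}\le\log(8r)$. This bounds $V$.

Every $x\in Y_i$ lies in the support of exactly $S_i$ members of types $i,\dots,r$. This is immediate for $x\in Y$. If $x\in C_k$ with $k>i$, then types $i,\dots,k-2$ contribute $S_i-S_{k-1}$, type $k$ contributes $n_k|Y_{k+1}|=S_{k-1}$, and the remaining types contribute nothing.

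We claim that after $t<r$ steps:

* all letters in $Y_t$ have the same state;
* all members of types greater than $t$ have the same state;
* for each $i\le t$, all members of type $i$ with $y\in Y_t$ have the same state.

This holds for $t=0$. Assume it for $t$. A letter in $Y_{t+1}$ lies in $n_i$ supports of type $i$ for each $i\le t$, and in $S_{t+1}$ supports of greater types. So all these letters receive the same data. Members of types greater than $t$ have their supports in $Y_t$, so they too receive the same data. The same is true of the members of a fixed type $i\le t$ with $y\in Y_t$. This proves the claim for $t+1$.

After fewer than $r$ steps, $Q$ is therefore constant on $C_r\cup Y$, and is at most $1/|Y|$ there. Its loss against a member of type $r$ is at least $\log(|Y|/s)=s\log2$. $\Box$

For a fixed positive integer $K$, take $r=2^k$ and $s=K(k+5)$. The loss is then greater than $K(V+1)$ unless the iteration makes $r=\Omega(\log N/(K\log\log N))$ steps.

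## 4 Discussion

Every tree gives explicit upper and lower bounds on the value of the game, whether or not the family consists of product distributions. We have shown that a short sequence of trees yields nearly optimal strategies for both players. Product distributions enter as a tool: the chain rule converts the advantage that $2^\ell$ observations give within a cell into better centers for its pieces, and this pays for steps of size about $2^\ell$.

The results have limits. When $V$ is of order $\log N$, the Arimoto–Blahut algorithm already reaches relative error $\epsilon$ in $O(1/\epsilon)$ rounds. Our work is a larger polynomial than that of the classical algorithm, and our guarantee is additive when $V$ is below one. Theorem 3 applies only to the stated class of iterations, and its example relies on repeated members. We prove no lower bound for general parallel algorithms.

It would be interesting to know whether the number of rounds must grow with $N$ at all. A closely related question is whether the problem in Theorem 2 lies in the polynomial hierarchy for fixed $\epsilon$. Another is whether the method extends to families of quantum states, where there is no evident substitute for the conditional law $M_a(\cdot|z)$.
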